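# Fundamental Limits of Approximate Stochastic Simulation for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate stochastic simulation relations compare a model with its abstraction through an output deviation $\epsilon$ and a probability deviation $\delta$. For linear Gaussian systems, we ask for the least $\epsilon$ at a given $\delta$, over all relations, all couplings and all deterministic interfaces. We assume that the output mismatch can be stabilised, that the abstract inputs are bounded, and that the concrete input set is compact and convex or is the whole space. For $\delta\le1/4$, the least $\epsilon$ is a deterministic bisimulation distance with disturbances in the ball of radius $\sqrt{2\ln(1/\delta)}$, up to an explicit term independent of $\delta$. It therefore equals $\kappa\sqrt{2\ln(1/\delta)}+O(1)$, and $\kappa=0$ exactly when $\delta=0$ is achievable with finite $\epsilon$. For stable models with bounded inputs, a Hankel singular value determines the best $\kappa$ at each reduced order, up to factors linear in the model orders. Finally, for an oscillator with irrational frequency, we compute the exact trade-off in the limit of vanishing damping. It shows that sharing the noise between the models, even with a coupling compensator, can lose an unbounded factor.

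## I. Introduction

Formal guarantees for a stochastic control system are usually computed on an abstraction, such as a reduced-order model or a grid, and then carried back to the system. The simulation relations of Haesaert, Soudjani and Abate [2] justify this transfer with two parameters. Related states have outputs within $\epsilon$, and each transition leaves the relation with probability at most $\delta$. In the robust dynamic programming of Haesaert and Soudjani [1], $\epsilon$ blurs the labels of the specification and $\delta$ is deducted at every step. The final guarantee thus depends on which pairs $(\epsilon,\delta)$ are achievable.

For linear Gaussian systems, [1, Sec. VI] drives both models with the same noise, keeps a set of noise values of probability $1-\delta$, and searches for an invariant ellipsoid. It observes that $\delta=0$ is available when the order is not reduced. Related constructions appear in [3], [4]. The coupling compensator of van Huijgevoort and Haesaert [5] spends $\delta$ on a state-dependent shift between the two noises and leads to a controlled invariance problem. These works give sufficient conditions. We know of no converse that covers all the relations and couplings allowed by the definition.

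Several neighbouring questions have been studied. Pola et al. [6] characterise exact equivalence of linear Gaussian systems. Girard and Pappas [7] develop approximate bisimulation for linear systems with bounded disturbances. The paper [8] compares a stochastic system with its noise-free version in terms of moments, and [9] stresses that the choice of coupling affects conservatism. For a single pair of distributions, optimal couplings are described by Strassen's theorem [10], with asymptotics in [11] and scalar Gaussian cases in [12]. A simulation relation poses a further difficulty, since it must be invariant under the couplings that it determines.

In this work, we ask: *what is the least $\epsilon$ that can be achieved at a given $\delta$?* Under the assumptions of Sec. II, we answer this up to a bounded additive term by reducing it to a deterministic problem. The lower bound applies to arbitrary measurable relations and arbitrary liftings. The upper bound uses a new coupling of two Gaussian vectors inside a convex correspondence. We then decide when $\delta=0$ is possible, bound the cost of order reduction for stable models, and show that noise sharing is asymptotically optimal for some models and arbitrarily far from optimal for others.

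The paper is organised as follows. Sec. II gives the models and the problem statement. Sec. III contains the main result, and Sec. IV derives explicit bounds for stable models. Sec. V treats the oscillator. Proofs are collected in the appendix.

## II. Linear models and simulation relations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$, $\mathbb O$ for the closed and open unit balls. The support function of a set $S$ is $h_S(\theta)=\sup_{z\in S}\theta^\top z$. The standard normal distribution function is $\Phi$, and
$$r_\delta:=\sqrt{2\ln(1/\delta)}.$$

### A. Models: linear Gaussian systems and their abstractions

The concrete and abstract models are
$$\mathbf M:\quad x^+=Ax+Bu+Gw,\qquad y=Cx,$$
$$\widehat{\mathbf M}:\quad \hat x^+=\Pi(\hat A\hat x+\hat B\hat u+\hat G\hat w),\qquad \hat y=\hat C\hat x,$$
with $x\in\mathbb R^n$, $\hat x\in\mathbb R^{\hat n}$ and initial states $x_0,\hat x_0$. Each model is driven by i.i.d. $\mathcal N(0,I_d)$ noise. A common dimension $d\ge1$ is obtained by adding zero columns.

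The Borel map $\Pi$ takes values in the closed abstract state space $\hat{\mathbb X}$, and $\beta:=\sup_\xi|\Pi(\xi)-\xi|$ is finite. This covers the identity map and the grids with bounded cells used in [1].

The abstract input set $\hat{\mathbb U}$ is nonempty and compact. The concrete input set $\mathbb U$ is either nonempty, compact and convex, in which case we put $\mathbb V=\{0\}$, or it is $\mathbb R^m$, in which case $\mathbb V=\mathbb R^m$.

**Joint state.** Let $z=(\hat x,x)\in\mathbb R^N$ with $N=\hat n+n$, and put $\mathcal A=\operatorname{diag}(\hat A,A)$, $\mathcal C=[-\hat C\ \ C]$ and
$$\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\quad \hat{\mathcal B}=\begin{bmatrix}\hat B\\0\end{bmatrix},\quad \mathcal G=\begin{bmatrix}0\\G\end{bmatrix},\quad \hat{\mathcal G}=\begin{bmatrix}\hat G\\0\end{bmatrix}.$$
We use the noise-free successor $p(z,\hat u,u)=\mathcal Az+\hat{\mathcal B}\hat u+\mathcal Bu$, the noise ellipsoids $E=\mathcal G\mathbb B$ and $\hat E=\hat{\mathcal G}\mathbb B$, and the constant $g=\|G\|+\|\hat G\|$. The *precision* of a set $S\subset\mathbb R^N$ is $|S|_{\mathcal C}=\sup_{z\in S}|\mathcal Cz|$.

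**Assumption 1.** There is a linear map $K:\mathbb R^N\to\mathbb V$ such that $F=\mathcal A+\mathcal BK$ satisfies $\mathcal CF^t\to0$.

This is assumed throughout. The convergence is necessarily exponential, so $c_0:=\sum_{t\ge0}\|\mathcal CF^t\|$ is finite. The assumption holds if $A$ and $\hat A$ are Schur stable. It also holds if $\mathbb U=\mathbb R^m$, $(A,B)$ is stabilisable, and the equations $P\hat A=AP+BQ$, $\hat C=CP$ of [1] have a solution.

### B. Relations: liftings and noise sharing

The following is [1, Def. 6] with a deterministic interface, as in all of [1, Sec. VI].

**Definition 1.** A Borel set $\mathcal R\subset\hat{\mathbb X}\times\mathbb R^n$ is an *$(\epsilon,\delta)$-stochastic simulation relation* if there are a Borel interface $u=\mathcal U(z,\hat u)\in\mathbb U$ and a Borel kernel $\mathbb W(\cdot\mid z,\hat u)$, the *lifting*, such that:

- **A1.** $z_0=(\hat x_0,x_0)\in\mathcal R$;
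- **A2.** $|\mathcal R|_{\mathcal C}\le\epsilon$;
- **A3.** for all $z\in\mathcal R$ and $\hat u\in\hat{\mathbb U}$, the marginals of $\mathbb W(\cdot\mid z,\hat u)$ are the transition laws of $\widehat{\mathbf M}$ and $\mathbf M$, and $\mathbb W(\mathcal R\mid z,\hat u)\ge1-\delta$.

**Definition 2.** The relation *shares noise* if there is a fixed orthogonal matrix $U$ such that its lifting is induced by couplings of $(w,\hat w)$ with
$$\mathbb P(|\hat w-Uw|>s_\delta)\le\delta,\qquad s_\delta:=2\Phi^{-1}\big(\tfrac{1+\delta}2\big).$$

The number $s_\delta$ is the largest shift of a standard Gaussian that costs at most $\delta$ in total variation. Thus Def. 2 includes both the choice $\hat w=w$ of [1] and the compensator of [5].

**Problem 1.** Determine the infimum $\epsilon^*(\delta)$ of all $\epsilon$ for which an $(\epsilon,\delta)$-stochastic simulation relation exists. Compare it with the infimum $\epsilon_{\rm sh}(\delta)$ over relations that share noise.

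## III. The optimal trade-off

### A. Reduction to deterministic bisimulation

We replace both noises by disturbances in a ball of radius $r$ and match them in both directions, as in [7].

**Definition 3.** A point $p$ is *$r$-matched in $S$* if
$$p+rE\subset S+r\hat E\qquad\text{and}\qquad p+r\hat E\subset S+rE.$$
A set $S\ni z_0$ is an *$r$-bisimulation* if, for every $z\in S$ and $\hat u\in\hat{\mathbb U}$, some $u\in\mathbb U$ makes $p(z,\hat u,u)$ $r$-matched in $S$. The infimum of $|S|_{\mathcal C}$ over all $r$-bisimulations is denoted by $\epsilon_{\rm det}(r)$.

In words, every disturbance of either model can be answered by a disturbance of the other so that the pair stays in $S$.

**Theorem 1.** For all $\delta\in(0,1/4]$,
$$-c_0(3g+\beta)\ \le\ \epsilon^*(\delta)-\epsilon_{\rm det}(r_\delta)\ \le\ c_0(6\sqrt d\,g+\beta).$$

The error terms do not depend on $\delta$, on the initial states, or on the size of the input sets. A one-directional stochastic simulation forces matching in both directions because a lifting has two prescribed marginals.

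### B. The slope and its computation

The *homogeneous data* are obtained by setting $z_0=0$, $\hat{\mathbb U}=\{0\}$ and $\mathbb U=\mathbb V$. Define the *slope* $\kappa$ as $\epsilon_{\rm det}(1)$ for these data. Let
$$b=|z_0|+\max_{\hat u\in\hat{\mathbb U}}|\hat B\hat u|+\max_{u\in\mathbb U}|Bu|,$$
with the last term omitted if $\mathbb U=\mathbb R^m$.

**Corollary 1.** The slope is finite, and for all $\delta\in(0,1/4]$,
$$\big|\epsilon^*(\delta)-\kappa\sqrt{2\ln(1/\delta)}\big|\le c:=c_0(6\sqrt d\,g+\beta+b).$$

**Remark 1.** The robust operators of [1] deduct $\delta$ at each transition. By induction, their value is at most $\max\{0,1-T\delta\}$ at an automaton location that is $T\ge1$ edges away from acceptance. For $T\ge4$, a nonzero guarantee from that location therefore requires $\epsilon\ge\kappa\sqrt{2\ln T}-c$.

**Remark 2.** For compact $\mathbb U$, the lower bounds remain valid for randomised interfaces once $\beta$ is increased by $\operatorname{diam}(B\mathbb U)$, so the slope is unchanged. For $\mathbb U=\mathbb R^m$, determinism is essential. The scalar models $x^+=u$ and $\hat x^+=\hat w$, with the states as outputs, have $\kappa=1$. Yet the random input $u\sim\mathcal N(0,1)$ makes their transitions identical.

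**Dynamic programming mapping.** The slope can be approximated by value iteration. For a convex function $V:\mathbb R^N\to[0,\infty)$, let
$$\mathbf TV(p)=\max\Big\{\max_{w}\min_{\hat w}V(p+\mathcal Gw+\hat{\mathcal G}\hat w),\ \max_{\hat w}\min_{w}V(p+\mathcal Gw+\hat{\mathcal G}\hat w)\Big\},$$
with $w,\hat w\in\mathbb B$. Put $V_0(z)=|\mathcal Cz|$ and
$$V_{j+1}(z)=\max\Big\{|\mathcal Cz|,\ \inf_{v\in\mathbb V}\mathbf TV_j(\mathcal Az+\mathcal Bv)\Big\}.$$

**Proposition 1.** There is a constant $c_1$, depending only on $\mathcal A,\mathcal B,\mathcal C,\mathbb V$, such that for all $J>N$,
$$V_J(0)\le\kappa\le\Big(1+\frac{c_0c_1}{J-N}\Big)V_J(0).$$

### C. Relations without probability deviation

Let $\mathcal V^*$ be the largest subspace of $\ker\mathcal C$ with $\mathcal A\mathcal V^*\subset\mathcal V^*+\mathcal B\mathbb V$, as in disturbance decoupling [13].

**Theorem 2.** The following are equivalent:

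1. $\epsilon^*(0)<\infty$;
2. $\kappa=0$;
3. $\operatorname{im}(\mathcal G+\hat{\mathcal G}U)\subset\mathcal V^*$ for some orthogonal matrix $U$.

So there are only two regimes. Either shared noise can be decoupled exactly from the output mismatch, or every construction needs $\epsilon$ of order $\sqrt{\ln(1/\delta)}$. Condition 3 is of the geometric type used for exact equivalence in [6]. Here it is necessary even when an arbitrarily large finite $\epsilon$ is allowed.

## IV. Explicit bounds for stable models

In this section, $\mathbb U$ is compact and $A,\hat A$ are Schur stable. The Markov parameters of the noise channels are $G_t=CA^tG$ and $\hat G_t=\hat C\hat A^t\hat G$.

### A. A Lyapunov characterisation

**Proposition 2.** The slope $\kappa$ is the infimum of $\max_{|\xi|=1}h(\mathcal C^\top\xi)$ over all seminorms $h$ on $\mathbb R^N$ that satisfy
$$h(\theta)\ge h(\mathcal A^\top\theta)+\big||\mathcal G^\top\theta|-|\hat{\mathcal G}^\top\theta|\big|\qquad\forall\theta. \tag{1}$$
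In particular,
$$\max_{|\xi|=1}\sum_{t\ge0}\big||G_t^\top\xi|-|\hat G_t^\top\xi|\big|\ \le\ \kappa\ \le\ \kappa_{\rm sh}:=\min_{U^\top U=I}\max_{|\xi|=1}\sum_{t\ge0}|(G_t-\hat G_tU)^\top\xi|. \tag{2}$$
Moreover, $\epsilon_{\rm sh}(\delta)=\kappa_{\rm sh}r_\delta+O(1)$ as $\delta\to0$.

**Example 1.** Suppose that the noise and the output are scalar and that $G_t\hat G_t\ge0$ for all $t$. The bounds in (2) then coincide, and
$$\epsilon^*(\delta)=\sqrt{2\ln(1/\delta)}\,\sum_t|G_t-\hat G_t|+O(1).$$
For these models, the shared noise of [1] has the optimal slope.

### B. The cost of order reduction

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Hankel operator $\mathcal H=(G_{i+j})_{i,j\ge0}$. Let $\kappa_k$ be the infimum of $\kappa$ over all stable abstract models of order at most $k$.

**Theorem 3.** For $1\le k<n$,
$$\frac{\sigma_{k+1}}{\sqrt2\,(2k+1)}\le\kappa_k\le2(n+k)\,\sigma_{k+1}.$$

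The upper bound follows from classical model reduction [14], [15]. The new part is the lower bound, which no choice of coupling can avoid.

## V. Case study: a lightly damped oscillator

Consider two models without inputs or grid, both started at the origin, with
$$A=\hat A=(1-\eta)O_\omega,\qquad C=\hat C=[1\ \ 0],\qquad G,\hat G\in\mathbb R^{2\times d}.$$
Here $O_\omega$ is the rotation by $\omega$, the ratio $\omega/\pi$ is irrational, and $\eta\in(0,1)$ is the damping. The constant $c_0$ equals $1/\eta$ times a fixed factor, so the additive term of Theorem 1 is large for small $\eta$. In this limit we can instead solve Problem 1 at each fixed $\delta$.

Put $e_\alpha=(\cos\alpha,\sin\alpha)^\top$, $a(\alpha)=|G^\top e_\alpha|$ and $\hat a(\alpha)=|\hat G^\top e_\alpha|$. Define
$$m_\delta(\alpha)=\sup_{0<\tau<1-\delta}\big[a(\alpha)\Phi^{-1}(\tau)-\hat a(\alpha)\Phi^{-1}(\tau+\delta)\big].$$
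This is the Makarov–Rüschendorf bound [16], [17] on the $(1-\delta)$-quantile of the noise mismatch in direction $e_\alpha$. We write $\operatorname{av}(f)$ for the mean of $f$ over the circle.

**Theorem 4.** For every $\delta\in(0,1)$,
$$\lim_{\eta\to0}\eta\,\epsilon^*(\delta)=\max\{0,\operatorname{av}(m_\delta)\}.$$
If $\operatorname{av}(m_\delta)<0$, then $\epsilon^*(\delta)$ is bounded uniformly in $\eta$. Furthermore, $\lim_{\eta\to0}\eta\kappa=\operatorname{av}(|a-\hat a|)$.

**Neglecting a weak noise source.** Take $G=\operatorname{diag}(1,\mu)$ and $\hat G=\operatorname{diag}(1,0)$ with $0<\mu\le1$.

**Corollary 2.** For these models,
$$\liminf_{\eta\to0}\frac{\kappa_{\rm sh}}{\kappa}\ge\frac{4}{\pi\mu\ln(2e/\mu)},$$
which tends to infinity as $\mu\to0$. If $0<\delta\le0.01$ and $\mu=2\delta$, then
$$\sup_\eta\epsilon^*(\delta)<\infty,\qquad\text{whereas}\qquad\liminf_{\eta\to0}\eta\,\epsilon_{\rm sh}(\delta)\ge\delta.$$

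Noise sharing therefore loses an unbounded factor already with two states and $\delta=0.01$. The better coupling aligns the two noises only in the direction in which the current state is closest to leaving the relation.

## VI. Conclusions and future work

For the linear Gaussian models considered here, the best achievable output deviation is a deterministic bisimulation distance up to a bounded term. This gives lower bounds against which any construction can be measured, and it shows that state-dependent couplings can gain an unbounded factor over noise sharing. We have no closed form for $\kappa$ in general, and the value iteration of Prop. 1 is not claimed to be efficient. Nonlinear dynamics and randomised interfaces with unbounded inputs remain open.

## Appendix: Proofs

### A. Three lemmas

Matching is preserved by translations and by convex combinations: if each $p_i$ is $r$-matched in $S_i$, then $\sum\lambda_ip_i$ is $r$-matched in $\sum\lambda_iS_i$. Since $\mathbb U$ is convex, the convex hull of an $r$-bisimulation is an $r$-bisimulation with the same precision.

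Bounded errors will be absorbed by the open set $L=\bigcup_{T\ge0}\sum_{t=0}^TF^t\mathbb O$. It satisfies
$$\mathbb O\subset L,\qquad FL+\mathbb O\subset L,\qquad |L|_{\mathcal C}\le c_0.$$

**Lemma 1.** Let $\rho>0$ and $z_0\in S+\rho\mathbb O$. Suppose that for each $(z,\hat u)\in S\times\hat{\mathbb U}$, some $u\in\mathbb U$ makes $p(z,\hat u,u)$ $r$-matched in $S+\rho\mathbb O$. Then $\epsilon_{\rm det}(r)\le|S|_{\mathcal C}+c_0\rho$.

*Proof.* At $z+e$ with $e\in\rho L$, use the input $u+Ke\in\mathbb U$. The successor $p+Fe$ is $r$-matched in $S+\rho(\mathbb O+FL)\subset S+\rho L$. Hence $S+\rho L$ is an $r$-bisimulation. ∎

**Lemma 2.** Let $\delta\in[0,1)$ and $\operatorname{dist}(z_0,S)\le\rho$. Suppose that for each $(s,\hat u)\in S\times\hat{\mathbb U}$ there are $u\in\mathbb U$ and a coupling of $(w,\hat w)$ with
$$\mathbb P\big(\operatorname{dist}(p(s,\hat u,u)+\mathcal Gw+\hat{\mathcal G}\hat w,\,S)\le\rho\big)\ge1-\delta.$$
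Then $\epsilon^*(\delta)\le|S|_{\mathcal C}+c_0(\rho+\beta)$.

*Proof.* Fix $\lambda>0$, and put $\rho'=\rho+\beta+2\lambda$ and $R=S+\rho'L$. The set $R$ is open and contains $z_0$. The relatively open sets
$$(s+\rho'L)\times\{\hat u:|\hat B(\hat u-\hat u')|<\lambda\},\qquad(s,\hat u')\in S\times\hat{\mathbb U},$$
cover $R\times\hat{\mathbb U}$. Choose a countable subcover and assign each $(z,\hat u)$ to the first member that contains it.

Let $u$ and the coupling be those given for the corresponding pair $(s,\hat u')$. Use that coupling and the input $u+K(z-s)$. These choices are Borel. With probability at least $1-\delta$, the successor lies in
$$S+(\rho+\lambda)\mathbb O+\rho'FL+\lambda\mathbb O+\beta\mathbb B\subset R.$$
Take $\mathcal R=R\cap(\hat{\mathbb X}\times\mathbb R^n)$ and let $\lambda\to0$. ∎

The next lemma turns a deterministic matching into a coupling.

**Lemma 3.** Let $D\subset\mathbb B\times\mathbb B\subset\mathbb R^{2d}$ be compact and convex, with both projections equal to $\mathbb B$. Then $0\in D$. For each $\delta\in(0,1)$, there is a coupling of two $\mathcal N(0,I_d)$ vectors with
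$$\mathbb P\big((w,\hat w)\in r_\delta D+6\sqrt d\,(\mathbb B\times\mathbb B)\big)\ge1-\delta.$$

*Proof.* If $0\notin D$, some functional $v^\top w+\hat v^\top\hat w$ is positive on $D$. By symmetry assume $|v|\ge|\hat v|$. At a point of $D$ with $w=-v/|v|$, the functional is at most $|\hat v|-|v|\le0$, a contradiction.

Let $\gamma=\mathcal N(0,I_d)$ and $\psi(\rho)=\gamma\{|w|\ge\rho\}$. Gaussian concentration gives $\psi(\rho)\le e^{-(\rho-\sqrt d)^2/2}$ for $\rho\ge\sqrt d$. Put
$$r'=r_\delta+\sqrt d,\qquad \rho_0=\sqrt d+2,\qquad \ell=5\sqrt d,\qquad \Gamma=r'D+\ell(\mathbb B\times\mathbb B).$$
Then $\psi(r')\le\delta$, and $\Gamma$ is contained in the set in the statement. Write $\Gamma(H)=\{\hat w:(w,\hat w)\in\Gamma\text{ for some }w\in H\}$. Strassen's theorem [10] states that a coupling with mass at least $1-\delta$ on the closed set $\Gamma$ exists if
$$\gamma(H)\le\gamma(\Gamma(H))+\delta \tag{3}$$
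for all closed $H$. We verify this in three steps.

*Step 1: if $\rho\ge\rho_0$ and $|\xi|\le\rho$, then $\gamma(\xi+\ell\mathbb B)\ge\psi(\rho)$.* Since $\ell\ge\rho_0+\sqrt{2d}$, this ball contains $\xi'+\sqrt{2d}\,\mathbb B$ for some $|\xi'|\le\rho-\rho_0$. Markov's inequality gives $\gamma(\sqrt{2d}\,\mathbb B)\ge1/2$. By Jensen's inequality, shifting a symmetric set by $\xi'$ multiplies its measure by at least $e^{-|\xi'|^2/2}$. Thus
$$\gamma(\xi+\ell\mathbb B)\ge\tfrac12e^{-(\rho-\rho_0)^2/2}\ge e^{-(\rho-\sqrt d)^2/2}\ge\psi(\rho).$$

*Step 2: (3) holds for open or closed $H$ with $\rho:=\operatorname{dist}(0,H)\ge\rho_0$.* If $\rho\ge r'$, then $\gamma(H)\le\delta$. Otherwise choose $w$ in the closure of $H$ with $|w|=\rho$. There is $\hat w$ with $(w,\hat w)\in\rho D\subset r'D$, and necessarily $|\hat w|\le\rho$. Then $\Gamma(H)\supset\hat w+\ell\mathbb B$, so Step 1 gives $\gamma(\Gamma(H))\ge\psi(\rho)\ge\gamma(H)$. The same argument applies to the inverse relation $\Gamma^{-1}$.

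*Step 3: (3) holds for closed $H$ with $\operatorname{dist}(0,H)<\rho_0$.* As $0\in D$, we have $\Gamma(H)\supset\ell\mathbb B$. The open complement $H'$ of $\Gamma(H)$ is therefore at distance at least $\rho_0$ from the origin. Also, $\Gamma^{-1}(H')$ is disjoint from $H$. Step 2 gives
$$1-\gamma(\Gamma(H))=\gamma(H')\le\gamma(\Gamma^{-1}(H'))+\delta\le1-\gamma(H)+\delta.\qquad∎$$

### B. Proof of Theorem 1 and Corollary 1

Write $r=r_\delta$.

**Upper bound.** Let $S$ be a convex $r$-bisimulation, and let $p=p(s,\hat u,u)$ be $r$-matched in $S$. The set
$$D=\{(w,\hat w)\in\mathbb B\times\mathbb B:\ p+r\mathcal Gw+r\hat{\mathcal G}\hat w\in\overline S\}$$
satisfies the hypotheses of Lemma 3. Under the resulting coupling, $p+\mathcal Gw+\hat{\mathcal G}\hat w$ is within $6\sqrt d\,g$ of $S$ with probability at least $1-\delta$. Lemma 2 gives the upper bound.

**Lower bound.** For a standard normal $Z$ and $\delta\le1/4$,
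$$\mathbb P(Z<-r)\le\delta,\qquad\mathbb P(Z\ge r-3)>2\delta. \tag{4}$$
The first inequality is the Chernoff bound. The second is clear for $r<3$. For $r\ge3$, the probability is at least the normal density at $r-2$, which is $\delta e^{2r-2}/\sqrt{2\pi}$.

Let $\mathcal R$ be an $(\epsilon,\delta)$-relation. Fix $z\in\mathcal R$ and $\hat u$, let $p=p(z,\hat u,\mathcal U(z,\hat u))$, and draw $z^+$ from the lifting. Split $z^+-p=\zeta+\hat\zeta$ into its concrete and abstract components. Then $\zeta$ is distributed as $\mathcal Gw$, and $\hat\zeta$ as $\hat{\mathcal G}\hat w$ plus a vector of length at most $\beta$.

Fix $\theta$. By (4), the event $\theta^\top\zeta\ge(r-3)|\mathcal G^\top\theta|$ has probability greater than $2\delta$. Each of the events
$$\theta^\top\hat\zeta<-r|\hat{\mathcal G}^\top\theta|-\beta|\theta|\qquad\text{and}\qquad z^+\notin\mathcal R$$
has probability at most $\delta$. Some outcome belongs to the first event and to neither of the other two. Hence
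$$h_{\mathcal R}(\theta)+r|\hat{\mathcal G}^\top\theta|+(3g+\beta)|\theta|\ge\theta^\top p+r|\mathcal G^\top\theta|.$$
Exchanging the roles of $\zeta$ and $\hat\zeta$ gives the same inequality with $\mathcal G$ and $\hat{\mathcal G}$ exchanged.

Put $S=\operatorname{conv}\mathcal R$. By separation, $p$ is $r$-matched in $S+\rho\mathbb O$ for every $\rho>3g+\beta$. Taking convex combinations extends this from $z\in\mathcal R$ to $z\in S$. Lemma 1 now yields $\epsilon_{\rm det}(r)\le\epsilon+c_0(3g+\beta)$. ∎

For a randomised interface with compact $\mathbb U$, define $p$ using any fixed input. Then $\zeta$ acquires an error of length at most $\operatorname{diam}(B\mathbb U)$, which proves the claim in Remark 2.

**Proof of Corollary 1.** Lemma 1 with $S=\{0\}$ shows that $\kappa$ is finite. By scaling, $\epsilon_{\rm det}(r)=\kappa r$ for the homogeneous data. Passing between the actual and the homogeneous data moves the initial point and each successor by at most $b$. Applying Lemma 1 in both directions gives $|\epsilon_{\rm det}(r)-\kappa r|\le c_0b$. Combine this with Theorem 1. ∎

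### C. Proof of Proposition 1

The functions $V_j$ are finite, convex and nondecreasing in $j$. By induction, they are invariant under translations by $\mathcal V^*$. Also by induction, $V_j\le|S|_{\mathcal C}$ on every 1-bisimulation $S$ for the homogeneous data. Hence $V_J(0)\le\kappa$.

For convex $V$ we have
$$V\le\mathbf TV. \tag{5}$$
Indeed, the pairs $(w,\hat w)\in\mathbb B\times\mathbb B$ with $V(p+\mathcal Gw+\hat{\mathcal G}\hat w)\le\mathbf TV(p)$ form a set as in Lemma 3, and this set contains the origin.

Let $\nu(z)$ be the infimum of $\max_{0\le t\le N}|\mathcal Cz_t|$ over trajectories $z_{t+1}=\mathcal Az_t+\mathcal Bv_t$ that start at $z$ and have $v_t\in\mathbb V$. This is a seminorm. The infimum is attained, since it is a distance to a subspace in finite dimension. The standard recursion for $\mathcal V^*$ terminates within $N$ steps [13], so $\ker\nu=\mathcal V^*$. Consequently $\operatorname{dist}(z,\mathcal V^*)\le c_1\nu(z)$ for some $c_1>0$. From (5) we obtain $V_N\ge\nu$.

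Take $\lambda>V_J(0)$ and put $S_j=\{V_j<\lambda\}$. Every point of $S_{j+1}$ has a successor that is 1-matched in $S_j$. Since $\mathcal V^*\subset S_J$,
$$S_N\subset\mathcal V^*+c_1\lambda\mathbb O\subset S_J+c_1\lambda\mathbb O.$$
The average $S=\frac1{J-N}\sum_{j=N+1}^JS_j$ contains $0$ and has precision at most $\lambda$. Each of its points has a successor that is 1-matched in
$$\frac1{J-N}\sum_{j=N}^{J-1}S_j\subset S+\frac{c_1\lambda}{J-N}\mathbb O.$$
Apply Lemma 1 and let $\lambda\downarrow V_J(0)$. ∎

### D. Proof of Theorem 2

**1 ⇒ 2.** We have $\epsilon^*(\delta)\le\epsilon^*(0)$ for all $\delta$, so Corollary 1 forces $\kappa=0$.

**2 ⇒ 3.** Prop. 1 gives $V_{N+1}(0)=0$. Since $V_N\ge\nu$, it follows that $\inf_{v\in\mathbb V}\mathbf T\nu(\mathcal Bv)=0$. The triangle inequality and (5) give
$$\mathbf T\nu(0)\le\mathbf T\nu(p)+\nu(p)\le2\,\mathbf T\nu(p)$$
for all $p$. Hence $\mathbf T\nu(0)=0$, which means $E+\mathcal V^*=\hat E+\mathcal V^*$.

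Let $P$ be the orthogonal projector with kernel $\mathcal V^*$. Then $PE=P\hat E$, so $|\mathcal G^\top P\theta|=|\hat{\mathcal G}^\top P\theta|$ for all $\theta$. Therefore $P\mathcal G=-P\hat{\mathcal G}U$ for some orthogonal $U$.

**3 ⇒ 1.** For each $s\in\mathcal V^*$, choose $v\in\mathbb V$ with $\mathcal As+\mathcal Bv\in\mathcal V^*$. Use the input $v$ if $\mathbb U=\mathbb R^m$, and any input otherwise. Lemma 2 applies with $S=\mathcal V^*$, $\rho=b$, $\delta=0$ and $\hat w=Uw$. ∎

### E. Proof of Proposition 2

**Characterisation.** A seminorm satisfying (1) is the support function of a compact convex set $S\ni0$ with
$$\mathcal AS+E\subset S+\hat E,\qquad\mathcal AS+\hat E\subset S+E.$$
This set is a 1-bisimulation for the homogeneous data, and its precision is $\max_{|\xi|=1}h(\mathcal C^\top\xi)$.

Conversely, intersect any such 1-bisimulation with the bounded set of points reachable from $0$ under disturbances in $\mathbb B\times\mathbb B$. The result $S$ is again a 1-bisimulation. The two inclusions show that $h_S$ satisfies (1), and so does the seminorm $\max\{h_S(\theta),h_S(-\theta)\}$.

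Iterating (1) gives the lower bound in (2). For the upper bound, put $\mathcal G_U=\mathcal G+\hat{\mathcal G}U$ and take $h_U(\theta)=\sum_t|\mathcal G_U^\top(\mathcal A^\top)^t\theta|$.

**Noise sharing.** The set $S_U$ with support function $h_U$ satisfies $\mathcal AS_U+\mathcal G_U\mathbb B=S_U$. Also, $|w|\le r_\delta+\sqrt d$ with probability at least $1-\delta$. The construction of Lemma 2, with $S=r_\delta S_U$ and $\hat w=Uw$, gives $\epsilon_{\rm sh}(\delta)\le\kappa_{\rm sh}r_\delta+O(1)$.

Now let $\mathcal R$ share noise through $U$, with $\delta\le1/4$. For $q<\Phi^{-1}(1-2\delta)$, the event $\theta^\top\mathcal G_Uw\ge q|\mathcal G_U^\top\theta|$ has probability greater than $2\delta$. It therefore meets $\{z^+\in\mathcal R\}\cap\{|\hat w-Uw|\le s_\delta\}$. Taking the supremum over $z\in\mathcal R$ gives
$$h_{\mathcal R}(\theta)\ge h_{\mathcal R}(\mathcal A^\top\theta)+\Phi^{-1}(1-2\delta)|\mathcal G_U^\top\theta|-s_\delta|\hat{\mathcal G}^\top\theta|-(b+\beta)|\theta|. \tag{6}$$
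Iterate from $\theta=\mathcal C^\top\xi$. The remainder is at least $\xi^\top\mathcal C\mathcal A^tz_0$, which tends to zero. Since $\Phi^{-1}(1-2\delta)\ge r_\delta-3$ by (4), and $s_\delta\le1$, we get $\epsilon\ge\kappa_{\rm sh}r_\delta-O(1)$, uniformly in $U$. ∎

### F. Proof of Theorem 3

We use an inequality of Boyd and Doyle [15]. If a sequence of vectors $(\chi_t)$ has a Hankel matrix $(\chi_{i+j})$ of rank at most $l$ and norm at most $\sigma$, then
$$\|\chi\|_1:=\sum_t|\chi_t|\le2l\sigma. \tag{7}$$
Indeed, the even and the odd terms each lie on one block diagonal, so each of the two sums is at most the nuclear norm.

**Upper bound.** By optimal Hankel-norm approximation [14], there is a stable model of order at most $k$ whose Hankel operator is at distance $\sigma_{k+1}$ from $\mathcal H$. The difference has rank at most $n+k$. Apply (7) to $\chi_t=(G_t-\hat G_t)^\top\xi$ and use (2).

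**Lower bound.** Fix a stable abstraction of order at most $k$ and a number $\kappa'>\kappa$. Choose $h$ satisfying (1) with $h(\mathcal C^\top\xi)\le\kappa'|\xi|$ for all $\xi$. In the space $\ell^2$ of output sequences, let
$$\mathcal K=\Big\{\chi:\ \sum_j(\hat A^\top)^j\hat C^\top\chi_j=0\Big\}.$$
This closed subspace has codimension at most $k$ and is invariant under the forward shift $\mathsf S$.

For summable $\chi\in\mathcal K$, put $\theta=\sum_j(\mathcal A^\top)^j\mathcal C^\top\chi_j$. Since $h\circ\mathcal A^\top\le h$, we have $h(\theta)\le\kappa'\|\chi\|_1$. The abstract component of $\theta$ vanishes, so iterating (1) gives
$$\|\mathcal H^\top\chi\|_1\le h(\theta)\le\kappa'\|\chi\|_1. \tag{8}$$

Let $\mathcal W=\mathcal K\ominus\mathsf S\mathcal K$. The Wold decomposition gives $\mathcal K=\bigoplus_{j\ge0}\mathsf S^j\mathcal W$. Take a unit vector $\chi\in\mathcal W$. The columns of $(\chi_{i+j+1})_{i,j\ge0}$ are the backward shifts of $\chi$. They lie in $\mathcal K^\perp$, so this matrix has rank at most $k$. Its norm is at most one, because the shifts of $\chi$ are orthonormal and the matrix is a submatrix of the convolution by $\chi$. By (7), $\|\chi\|_1\le2k+1$.

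Define $Y_t\chi=(\mathcal H^\top\chi)_t$ on $\mathcal W$. By (8), $\sum_t|Y_t\chi|\le(2k+1)\kappa'$ for real unit vectors $\chi$. In the Wold decomposition, the restriction of $\mathcal H^\top$ to $\mathcal K$ is the Hankel matrix $(Y_{i+j})$. Hence
$$\sigma_{k+1}\le\|\mathcal H^\top|_{\mathcal K}\|\le\sup_\vartheta\Big\|\sum_tY_te^{\mathrm it\vartheta}\Big\|\le\sqrt2\,(2k+1)\kappa'.$$
The first inequality is the min–max principle. The factor $\sqrt2$ comes from splitting a complex unit vector into its real and imaginary parts. Let $\kappa'\downarrow\kappa$. ∎

### G. Proof of Theorem 4

The error $e=x-\hat x$ evolves as $e^+=Ae+\zeta$, where $\zeta=Gw-\hat G\hat w$. For continuous $f$,
$$\eta\sum_{t\ge0}(1-\eta)^tf(-t\omega)\longrightarrow\operatorname{av}(f)\qquad(\eta\to0). \tag{9}$$
This is immediate for trigonometric polynomials and extends by uniform approximation.

The function $m_\delta$ is continuous. As a function of $(a,\hat a)$ it is finite, convex and lower semicontinuous on the closed quadrant, and is therefore continuous there [18, Thm. 10.2].

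Moreover, $m_{\delta'}\downarrow m_\delta$ pointwise as $\delta'\uparrow\delta$. If $a\hat a>0$, the expression being maximised tends to $-\infty$ at both endpoints, uniformly for $\delta'$ near $\delta$. If $a\hat a=0$, then $m_\delta=(a+\hat a)\Phi^{-1}(1-\delta)$. Monotone convergence gives $\operatorname{av}(m_{\delta'})\to\operatorname{av}(m_\delta)$.

**Lower bound.** For an $(\epsilon,\delta)$-relation, let $H(\alpha)=\sup_{\mathcal R}e_\alpha^\top(x-\hat x)$. Then $H\ge0$ and $H(0)\le\epsilon$. For $0<\tau<\tau+\delta<\tau'<1$ and any coupling, the events
$$e_\alpha^\top Gw\ge a\Phi^{-1}(\tau),\qquad e_\alpha^\top\hat G\hat w\le\hat a\Phi^{-1}(\tau')$$
hold together with probability at least $\tau'-\tau>\delta$. They therefore meet $\{z^+\in\mathcal R\}$, and
$$H(\alpha)\ge(1-\eta)H(\alpha-\omega)+m_\delta(\alpha).$$
Iterating and using (9) gives $\liminf\eta\epsilon^*(\delta)\ge\operatorname{av}(m_\delta)$.

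**A family of convex sets.** Let $f=\sum_jf_je^{\mathrm ij\alpha}$ be a real trigonometric polynomial with $\operatorname{av}(f)\ge0$, and let $\Lambda>0$. Put
$$h_0=\sum_{j\ne0}\frac{f_je^{\mathrm ij\alpha}}{1-e^{-\mathrm ij\omega}},\qquad h=\frac{\operatorname{av}(f)}\eta+\Lambda+\|h_0\|_\infty+\|h_0''\|_\infty+h_0.$$
Then $h\ge\Lambda$, $h+h''\ge\Lambda$, and
$$h(\alpha)\ge(1-\eta)h(\alpha-\omega)+f(\alpha). \tag{10}$$
Thus $h$ is the support function of a convex body $\Sigma\ni0$. The relation $\{x-\hat x\in\Sigma\}$ has precision at most $\operatorname{av}(f)/\eta+O(1)$.

The boundary point of $\Sigma$ with normal $e_\alpha$ is $q_\alpha=he_\alpha+h'e_\alpha'$. Since $h-\Lambda$ is also a support function, $\Sigma$ contains the ball of radius $\Lambda$ centred at $q_\alpha-\Lambda e_\alpha$.

If $f\ge|a-\hat a|$, then (10) makes the relation a 1-bisimulation. Approximating $|a-\hat a|$ from above gives $\limsup\eta\kappa\le\operatorname{av}(|a-\hat a|)$. The reverse inequality follows from (2) and (9).

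**Upper bound.** Fix $0<\delta'<\delta$ and $f$ as above, with $f\ge m_{\delta'}+\varrho$ for some $\varrho>0$. By a union bound, choose $T$ such that $\mathbb P(|\zeta|>T)\le\delta-\delta'$ under every coupling. Put $T'=2T+\|f\|_\infty$ and $\Lambda=T'^2/(2\varrho)$.

For $e\in\Sigma$, let $\alpha$ be the least minimiser in $[0,2\pi]$ of $h(\alpha)-e_\alpha^\top Ae$, and let $\ell$ be the minimum. By (10), $\ell\ge f(\alpha)$. The first-order condition gives $Ae=q_\alpha-\ell e_\alpha$.

Let $\tau$ be uniform on $(0,1)$. Give $w$ the coordinate $\Phi^{-1}(\tau)$ along $G^\top e_\alpha$, and give $\hat w$ the coordinate $\Phi^{-1}((\tau+\delta')\bmod1)$ along $\hat G^\top e_\alpha$. Use a fixed direction if the relevant vector vanishes, and draw the orthogonal components independently. This coupling is Borel in $e$. With probability at least $1-\delta$,
$$|\zeta|\le T\qquad\text{and}\qquad e_\alpha^\top\zeta\le m_{\delta'}(\alpha)\le\ell-\varrho.$$

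If $\ell\ge T$, then $Ae+T\mathbb B\subset\Sigma$, so $e^+\in\Sigma$ on this event. Otherwise $v=\zeta-\ell e_\alpha$ satisfies $|v|\le T'$ and $e_\alpha^\top v\le-\varrho$. Hence
$$|v+\Lambda e_\alpha|^2\le T'^2-2\Lambda\varrho+\Lambda^2=\Lambda^2,$$
and $e^+=q_\alpha+v$ lies in the inner ball. We conclude that $\epsilon^*(\delta)\le\operatorname{av}(f)/\eta+O(1)$.

We may choose $\delta'$ and $f$ with $\operatorname{av}(f)$ arbitrarily close to $\max\{0,\operatorname{av}(m_\delta)\}$. If $\operatorname{av}(m_\delta)<0$, we may take $\operatorname{av}(f)=0$, and then $\Sigma$ does not depend on $\eta$. ∎

### H. Proof of Corollary 2

Here $\hat a=|\cos\alpha|$ and $0\le a-\hat a\le\min\{\mu,\mu^2/(2|\cos\alpha|)\}$. Using $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$,
$$\operatorname{av}(a-\hat a)\le\frac2\pi\int_0^{\pi/2}\min\Big\{\mu,\frac{\pi\mu^2}{4\alpha}\Big\}d\alpha=\frac{\mu^2}2\ln\frac{2e}\mu. \tag{11}$$
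For every orthogonal $U$, the second row of $X=G-\hat GU$ is $(0,\mu)$. Therefore
$$\operatorname{av}(|X^\top e_\alpha|)\ge\tfrac2\pi\|X\|\ge\tfrac2\pi\mu.$$
These functions of $\alpha$ are uniformly bounded and uniformly Lipschitz, so (9) holds uniformly in $U$. It follows that $\liminf\eta\kappa_{\rm sh}\ge2\mu/\pi$. Together with (11) and Theorem 4, this proves the first claim.

Now let $\delta\le0.01$ and $\mu=2\delta$. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$ and $\Phi^{-1}(1-\delta)\le r_\delta$,
$$m_\delta\le(a-\hat a)r_\delta-\sqrt{2\pi}\,\delta\,\hat a.$$
By (11),
$$\operatorname{av}(m_\delta)\le\delta\big[2\delta\,r_\delta\ln(e/\delta)-\sqrt{8/\pi}\big]\le\delta\,(0.35-1.59)<0.$$
Theorem 4 then bounds $\epsilon^*(\delta)$ uniformly in $\eta$.

For noise sharing, iterate (6) with $b=\beta=0$ and apply (9). In this range of $\delta$ we have $\Phi^{-1}(1-2\delta)\ge2.05$ and $s_\delta\le2.51\,\delta$. Hence
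$$\liminf_{\eta\to0}\eta\,\epsilon_{\rm sh}(\delta)\ge\tfrac2\pi\big(\mu\,\Phi^{-1}(1-2\delta)-s_\delta\big)\ge\tfrac2\pi(4.10-2.51)\,\delta\ge\delta.\qquad∎$$
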